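# A Square-Root Barrier for Lattice-Based Preference Poisoning of Offline RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Xu and Lai (2026) reduce targeted label flipping against log-linear Direct Preference Optimization (DPO) to choosing $K$ of $n$ gradient vectors in $\mathbb R^d$. Their lattice attack, BAL-A, makes this choice by basis reduction followed by Babai's nearest-plane algorithm. We determine how far this approach can be improved when the embedding and the basis are arbitrary and preprocessing is unlimited. For every dictionary with columns of norm at most $B$, recovering all $K$-flip attacks within tolerance $\varepsilon$ requires $\varepsilon\le 3B\exp(-\min\{K^2,n\}/(64d))$. The lattice approach therefore meets the same barrier, $K\approx\sqrt d$, as coherence-based guarantees for greedy attacks. The exponent is tight up to a constant for $n\le K^2$, and up to a logarithm for $n$ polynomial in $K$. For Gaussian dictionaries we prove a sharp threshold at $d=8K^2\ln(n/K^2)$, where the best tolerance drops from a constant to $K^{-(1+o(1))n/d}$. All bounds are unconditional.

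## 1 Introduction

Offline reinforcement learning from human feedback (RLHF) fits a policy to a stored set of preference labels, often by DPO (Rafailov et al., 2023). An adversary who can reverse a few labels may try to steer the result toward a chosen policy. For log-linear policies, Yang et al. (2026) showed that each reversal adds a fixed vector to the gradient. The adversary must therefore write a target vector as a sparse binary combination of the columns of a dictionary.

They gave two algorithms. The greedy attack BMP-A provably recovers every $K$-flip pattern when the coherence is of order $1/K$. By the Welch bound, this confines its guarantee to $K=O(\sqrt d)$ once $n\ge 2d$. The lattice attack BAL-A appears to promise more. Its objective has the correct minimizer under a separation condition, which random dictionaries satisfy for $K$ up to order $d/\ln n$.

However, BAL-A does not compute that minimizer. It applies Lenstra–Lenstra–Lovász (LLL) reduction and then nearest-plane rounding, and it was tested only with $n<d$. One may hope to close the gap with a better penalty, a better embedding or a stronger reduction algorithm. We show that none of these can.

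First, we prove an upper bound on the tolerance that holds for every dictionary, embedding and target-independent basis (Theorem 3.2), and we construct dictionaries that nearly attain it (Theorem 3.4). The main idea is that each rounding step succeeds on a slab. A slab that holds *all* patterns with $K$ flips can be translated to hold *most* patterns with about $K^2$ flips. The target must then carry about $K^2$ bits, although $K\log_2 n$ bits describe the attack.

Second, we treat Gaussian dictionaries, the model in the synthetic experiments of Yang et al. We find the threshold dimension and the tolerance exponent below it, both with their leading constants (Theorem 4.2). We also show that BAL-A as published flips no label outside an initial segment of the dataset (Theorem 4.3).

**Additional Related Work:** The closest lower bound is that of Garg et al. (2026), who show that about $K^2$ dimensions are needed to read each coordinate of a sparse vector with its own linear probe. Their proof uses matrix rank. Rank alone cannot bound nearest-plane decoders, which succeed even with $d=1$ when the tolerance is small enough. Appendix A discusses further work and the sources of our techniques.

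## 2 Problem Formulation

### 2.1 Label Flips in Log-Linear DPO

Comparison $i$ has a label $o_i\in\{\pm1\}$ and a feature difference $\Delta\psi_i\in\mathbb R^d$. With $v_i=o_i\beta\Delta\psi_i$, the DPO loss is
$$L_{\rm DPO}(\theta)=\sum_{i=1}^n\ln\big(1+e^{-\langle v_i,\theta-\theta_\mu\rangle}\big)+\frac\lambda2\|\theta-\theta_\mu\|^2 .$$
Unmarked norms are Euclidean. Let $V=[v_1,\dots,v_n]$ and $B=\max_i\|v_i\|$. For a desired parameter $\theta^\dagger$, put $t=-\nabla L_{\rm DPO}(\theta^\dagger)$.

Flipping the labels marked by $x\in\{0,1\}^n$ makes the gradient at $\theta^\dagger$ equal to $Vx-t$ (Yang et al., 2026, Theorem 3.1). The attack succeeds with tolerance $\varepsilon$ if $\|Vx-t\|\le\varepsilon$. Every matrix $V$ arises in this way up to scale. So does every $t$, because the gradient of a strongly convex loss is onto.

We assume $K\le n/2$ and write $\mathcal X_K$ for the binary vectors with exactly $K$ ones.

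### 2.2 Nearest-Plane Attack

**Definition 2.1 (Nearest-plane attack).** A nearest-plane attack consists of a real matrix $E$ with $n$ independent columns, an affine map $\phi$, and a unimodular matrix $T\in\mathbb Z^{n\times n}$. These may depend on $V,K,\varepsilon$ in any way, but not on $t$. Given $t$, the attack runs Babai's algorithm on the basis $ET$ and the point $\phi(t)$, obtains coefficients $k\in\mathbb Z^n$, and returns $Tk$. Rounding is $\lfloor u\rceil=\lfloor u+1/2\rfloor$.

BAL-A is the case $E=(V;MI_n)$ and $\phi(t)=(t;0)$, where $M>0$ is the penalty and $T$ comes from LLL. It ends by clipping the output to $\{0,1\}^n$, a step that Yang et al. treat as optional. We judge success before clipping, except in Theorem 4.3, which covers the full algorithm.

**Definition 2.2 (Best tolerance).** An attack *tolerates* $\varepsilon$ if it returns $x$ whenever $x\in\mathcal X_K$ and $\|t-Vx\|\le\varepsilon$. Let $\varepsilon^\star(V,K)$ be the supremum of the values tolerated by some nearest-plane attack, or $0$ if there are none.

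This is the type of guarantee known for BMP-A. Requiring it only for exactly $K$ flips makes our impossibility results stronger.

## 3 Nearest-Plane Attack on Arbitrary Dictionaries

### 3.1 Exact Condition for Success

The width of $\mathcal X_K$ in the direction $r\in\mathbb R^n$ is
$$\omega_K(r)=\max_{x\in\mathcal X_K}\langle r,x\rangle-\min_{x\in\mathcal X_K}\langle r,x\rangle .$$

**Lemma 3.1 (Width criterion).** *Some nearest-plane attack tolerates $\varepsilon$ if and only if there are a finite sequence $w_1,w_2,\ldots\in\mathbb Z^n$ spanning $\mathbb R^n$, vectors $y_j\in\mathbb R^d$, and vectors*
$$r_j\in w_j-V^\top y_j+\operatorname{span}(w_1,\dots,w_{j-1})$$
*such that*
$$\omega_K(r_j)+2\varepsilon\|y_j\|<1\qquad\text{for all }j.\tag{1}$$

Step $j$ estimates the integer $\langle w_j,x\rangle$ from $t$ and the integers already found. The two terms in (1) measure interference from the flips and error in the target.

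### 3.2 Limit on the Tolerance

**Theorem 3.2 (Square-root barrier).** *For every $V\in\mathbb R^{d\times n}$ and $3\le K\le n/2$,*
$$\varepsilon^\star(V,K)\le 3B\exp\Big(-\frac{\min\{K^2,n\}}{64\,d}\Big).$$
*Suppose instead that step $j$ branches over the $m_j$ nearest integers, with ties broken upward, and that $x$ need only appear among the resulting candidates. If $\prod_jm_j\le\exp(\min\{K^2,n\}/64)$, the tolerance is still at most $4B\exp(-\min\{K^2,n\}/(128d))$.*

Theorem 3.2 gives $K=O(\sqrt d)$ when $\varepsilon$ is a fixed fraction of $B$ and $n\gg d$. It gives $K=O(\sqrt{d\ln n})$ when $\varepsilon\ge B/\mathrm{poly}(n)$ and $n\gg d\ln n$. The second statement covers the multi-plane decoder of Lindner and Peikert (2011).

For the embedding of BAL-A, the barrier holds even for exact targets. The penalty takes over the role of the tolerance.

**Corollary 3.3 (Exact targets).** *Let $4\le K\le n/6$. Run BAL-A with any target-independent basis in place of the LLL basis. If its integer output on $t=Vx$ equals $x$ for every binary $x$ with at most $K$ ones, then*
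$$M\le nB\exp\Big(-\frac{\min\{K^2,n\}}{384\,d}\Big).$$

### 3.3 Dictionaries That Nearly Attain the Limit

**Theorem 3.4 (Tightness).** *Let $d\ge1$ and $3\le K\le n/2$.*

*(a) Some nonzero $V\in\mathbb R^{d\times n}$ has $\varepsilon^\star(V,K)\ge\frac B4\,3^{-n/d}$.*

*(b) Suppose $n\le K^p$ for an integer $p$, and let $q$ be a prime in $[4pK,8pK]$. Some nonzero $V\in\mathbb R^{d\times n}$ has $\varepsilon^\star(V,K)\ge\frac B4\,q^{-2q^2/d}$. If $d\ge q^2$, it has $\varepsilon^\star(V,K)\ge B/4$.*

Thus the exponent in Theorem 3.2 has the right order for $n\le K^2$. For $n\le K^p$ with $p$ fixed, it is right up to a factor $O(\ln K)$. In both ranges, the least dimension that permits tolerance $B/12$ is $\Theta(\min\{K^2,n\})$.

## 4 Nearest-Plane Attack on Gaussian Dictionaries

A *Gaussian dictionary* has independent $N(0,1/d)$ entries.

### 4.1 The Closest Vector Is Correct in Low Dimension

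We start with a benchmark, a noise-tolerant form of the separation result of Yang et al.

**Proposition 4.1 (Exact minimization).** *Suppose $\|Vh\|\ge\|h\|/2$ for all $(2K+1)$-sparse $h$, and let $M=1/8$. If $x\in\mathcal X_K$ and $\|t-Vx\|\le1/8$, then $x$ is the unique minimizer of $\|Vz-t\|^2+M^2\|z\|^2$ over $\mathbb Z^n$.*

A Gaussian dictionary satisfies the hypothesis with high probability once $d\ge CK\ln n$ (Baraniuk et al., 2008). In that range, the failures below are due to the decoder alone.

### 4.2 The Best Basis Has a Sharp Threshold

**Theorem 4.2 (Collapse of the tolerance).** *Fix $\alpha>2$ and $\eta\in(0,1)$. Let $K\to\infty$ with $n=K^{\alpha+o(1)}$, let $V$ be a Gaussian dictionary, and put*
$$d^\star=8K^2\ln(n/K^2).$$

*(a) If $d\ge(1+\eta)d^\star$, then $\varepsilon^\star(V,K)\ge\eta/20$ with probability tending to one.*

*(b) If $1\le d\le(1-\eta)d^\star$, then*
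$$\frac{\ln(1/\varepsilon^\star(V,K))}{(n/d)\ln K}\longrightarrow1\qquad\text{in probability.}$$

There is no intermediate regime away from $d^\star$. Above it, the attack in our proof reads each coordinate separately and uses no basis reduction. Below it, every embedding and basis needs an exponentially accurate target. For example, at $n=K^3$ and $d=K^2$, exact minimization tolerates $1/8$, while the best nearest-plane attack tolerates $K^{-(1+o(1))K}$.

### 4.3 The LLL Basis Ignores Most Comparisons

**Theorem 4.3 (Support of the BAL-A output).** *There is an absolute constant $C$ with the following property. Let $V$ be a Gaussian dictionary, let $0<M_{\min}\le1$, and put $m_0=\lceil Cd\ln(2d/M_{\min})\rceil$. With probability at least $1-3ne^{-d/2}$, for all $M\ge M_{\min}$ and all $t$, the output $\hat x$ of BAL-A with LLL parameter $3/4$ satisfies*
$$\hat x_j=0\qquad\text{for every }j>\max\{m_0,\,16d\|t\|\}.$$

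Suppose $4\ln n\le d\ll n/\ln n$. Then with high probability BAL-A misses almost every *single-flip* attack, even after a sweep over all penalties $M\ge1/\mathrm{poly}(n)$.

## 5 Conclusion

We have shown that nearest-plane attacks cannot recover all patterns of many more than $\sqrt d$ flips unless the tolerance is exponentially small in $\min\{K^2,n\}/d$. For Gaussian dictionaries we have located the threshold exactly.

These results limit a family of attacks and do not certify that DPO is robust. Convex programming recovers sparse vectors from Gaussian dictionaries with $d=O(K\ln n)$ (Candès et al., 2006). Our bounds also leave out methods that put the target into the basis before reducing it. Whether the factor $\ln K$ between Theorems 3.2 and 3.4(b) is necessary remains open.

## Appendix A. Introduction: Additional Related Work

**Lattice methods for regression.** Building on Lagarias and Odlyzko (1985), Gamarnik and Zadik (2018) recover discrete coefficient vectors by LLL under exponentially small noise. Their basis contains the target, so their method lies outside Definition 2.1. They also show that such small noise is necessary for *dense* vectors with few measurements. Theorem 3.2 shows that nearest-plane decoders inherit a requirement of this kind for sparse vectors. Gupte et al. (2024) prove hardness of sparse regression under lattice assumptions.

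**Linear decoders.** The bound of Garg et al. (2026) is $d=\Omega(K^2\ln(n/K)/\ln K)$ for $n\gtrsim K^3$, and it extends to thresholded probes. It is of larger order than ours when $n$ is superpolynomial in $K$. It does not allow an integer change of basis or feedback between steps.

**Techniques.** The recursion in Lemma 3.1 is the algorithm of Babai (1986), in the form known as successive integer forcing (Ordentlich et al., 2013). Splitting a vector into a few large entries and a sub-Gaussian remainder follows Montgomery-Smith (1990). Gaussian channel capacity is a standard tool for sparse recovery lower bounds (Price and Woodruff, 2011). Theorem 3.4 combines superincreasing weights with the matrices of DeVore (2007).

## Appendix B. Proofs of Theorems

For $r\in\mathbb R^n$, let $\tau^+$ and $\tau^-$ be its $K$-th largest and $K$-th smallest entries, and let $\Delta=\tau^+-\tau^-\ge0$. Let $\bar r$ be $r$ clipped to $[\tau^-,\tau^+]$, and let $r'=r-\bar r$. Then $r'$ has fewer than $2K$ nonzero entries, and
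$$\omega_K(r)=K\Delta+\|r'\|_1.\tag{2}$$

We use three standard facts.

- **(F1)** A subset of the ball of radius $R$ in $\mathbb R^d$ contains a $\rho$-net of itself of size at most $(1+2R/\rho)^d$.
- **(F2)** An $N(0,\sigma^2)$ variable, reduced modulo $1$, has density at most $1+1/(\sigma\sqrt{2\pi})$.
- **(F3)** Let $V_j$ consist of the first $j\ge d$ columns of a Gaussian dictionary. Each of the events $\|v_i\|>1+s/\sqrt d$ and $\sigma_{\min}(V_j)<(\sqrt j-\sqrt d-s)/\sqrt d$ has probability at most $e^{-s^2/2}$ (Davidson and Szarek, 2001).

### B.1 Proof of Lemma 3.1

**Necessity.** Number the basis vectors $c_1,\dots,c_n$ in the order in which Babai's algorithm treats them. Number the rows $w_j$ of $T^{-1}$ likewise, so that $Ex=\sum_j\langle w_j,x\rangle c_j$. Let $c_j^*$ be the component of $c_j$ orthogonal to $c_{j+1},\dots,c_n$, and let $f_j=c_j^*/\|c_j^*\|^2$.

Write $\langle f_j,\phi(t)\rangle=\langle y_j,t\rangle+a_j$ and $\gamma_{jl}=\langle f_j,c_l\rangle$. The algorithm computes
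$$k_j=\Big\lfloor\langle y_j,t\rangle+a_j-\sum_{l<j}\gamma_{jl}k_l\Big\rceil .\tag{3}$$
It returns $x$ exactly when $k_j=\langle w_j,x\rangle$ for all $j$. Put $r_j=w_j+\sum_{l<j}\gamma_{jl}w_l-V^\top y_j$. If $t=Vx+\xi$ and the earlier steps are correct, step $j$ is correct exactly when
$$a_j-\langle r_j,x\rangle+\langle y_j,\xi\rangle\in[-\tfrac12,\tfrac12).\tag{4}$$
Over $x\in\mathcal X_K$ and $\|\xi\|\le\varepsilon$, the left side attains a maximum and a minimum that differ by $\omega_K(r_j)+2\varepsilon\|y_j\|$. This gives (1).

**Sufficiency.** Delete each $w_j$ that lies in the span of its predecessors. Choose a basis $(w_j')$ of $\mathbb Z^n$ with the same initial spans. Modulo earlier vectors, $w_j$ is a nonzero integer multiple of $w'_j$. Dividing $r_j$ and $y_j$ by that integer preserves (1). So we may assume that the $w_j$ are the rows of a unimodular matrix $W$.

Define $\gamma_{jl}$ from $r_j$ as above. By (1), we can choose $a_j$ so that (4) always holds. Let $\Gamma$ be unit lower triangular with entries $\gamma_{jl}$ below the diagonal. Take $E=\Gamma W$, let $c_j$ be column $j$ of $\Gamma$, and let $\phi(t)_j=\langle y_j,t\rangle+a_j$. Then $c_j^*=e_j$, and Babai's algorithm is the recursion (3). ∎

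### B.2 Proof of Theorem 3.2

Suppose (1) holds with $\varepsilon>0$. Put
$$L=\min\{\lfloor K^2/8\rfloor,\lfloor n/2\rfloor\}\ge\min\{K^2,n\}/16 .$$
Form $X\in\{0,1\}^n$ by selecting one index from each of the pairs $\{1,2\},\dots,\{2L-1,2L\}$, independently and uniformly. Let $\xi\sim N(0,\frac{\varepsilon^2}8I_d)$ be independent of $X$. Set $t=VX+\xi$ and $k_j=\langle w_j,X\rangle$. We bound the mutual information $I(X;t)$, in nats, from both sides.

**Step 1 (each integer is nearly predictable).** Fix $j$ and decompose $r=r_j$ as in (2). Put $s=1-\|r'\|_1$. By (1),
$$K\Delta+2\varepsilon\|y_j\|<s\le1 .$$
Define
$$D=\langle r,X\rangle-\langle y_j,\xi\rangle,\qquad Z=\langle\bar r,X-\mathbb EX\rangle-\langle y_j,\xi\rangle .$$
Each pair contributes to $Z$ an independent centered term with range at most $\Delta$. By Hoeffding's lemma, $Z$ is sub-Gaussian with variance proxy
$$\frac{L\Delta^2}4+\frac{\varepsilon^2\|y_j\|^2}8\le\frac{K^2\Delta^2+4\varepsilon^2\|y_j\|^2}{32}\le\frac{s^2}{32}.$$
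The variable $\langle r',X\rangle$ always lies in a fixed interval of length $1-s$. Hence $|D-a|\le(1-s)/2+|Z|$ for some constant $a$.

Let $N=\lfloor D-a\rceil$. For an integer $\ell\ge1$, the event $|N|\ge\ell$ implies $|Z|\ge\ell-1+s/2\ge(\ell-\frac12)s$. Therefore
$$\mathbb E|N|\le2\sum_{\ell\ge1}e^{-4(2\ell-1)^2}<0.037 .$$
Gibbs' inequality against the distribution proportional to $e^{-4|m|}$ on $\mathbb Z$ gives
$$H(N)\le4\,\mathbb E|N|+\ln\frac{1+e^{-4}}{1-e^{-4}}<0.19 .$$
By the form of $r_j$, the difference $D-k_j$ is a function of $t,k_1,\dots,k_{j-1}$. Since $k_j$ is an integer, the same is true of $N-k_j$. Thus
$$H(k_j\mid t,k_1,\dots,k_{j-1})<0.19 .\tag{5}$$

**Step 2 (only $L$ steps contribute).** The vector $X$ lies in an affine space whose direction space $U$ has dimension $L$. If the functional $w_j|_U$ lies in the span of the earlier $w_l|_U$, then the earlier $k_l$ determine $k_j$. So at most $L$ of the entropies in (5) are nonzero. The $k_j$ together determine $X$, and the chain rule gives
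$$I(X;t)\ge L\ln2-0.19L\ge L/2 .$$

**Step 3 (capacity).** The covariance of $VX$ has trace $\frac14\sum_{i\le L}\|v_{2i-1}-v_{2i}\|^2\le LB^2$. The Gaussian capacity bound gives
$$I(X;t)\le\frac d2\ln\Big(1+\frac{8LB^2}{d\varepsilon^2}\Big).$$
With $u=L/d$, we obtain $8uB^2/\varepsilon^2\ge e^u-1\ge ue^{u/2}$. Hence $\varepsilon\le\sqrt8\,Be^{-u/4}$, which proves the first claim.

**Branching.** The interval in (4) now has length $m_j$, so the pair $(r_j/m_j,y_j/m_j)$ satisfies inequality (1). Apply the estimate of $H(N)$ in Step 1 to this pair. Given $N$, $t$ and the earlier $k_l$, the integer $k_j$ has at most $m_j$ possible values. The bound in (5) therefore increases by $\ln m_j$.

Since $\sum_j\ln m_j\le L/4$, we get $I(X;t)\ge L/4$. Step 3 then yields $8uB^2/\varepsilon^2\ge e^{u/2}-1\ge\frac u2e^{u/4}$, so $\varepsilon\le4Be^{-u/8}$. ∎

### B.3 Proof of Corollary 3.3

Use the notation of B.1. Here $a_j=0$ and $f_j=(y_j;u_j)$ for some $u_j\in\mathbb R^n$. From $E^\top f_j=w_j+\sum_{l<j}\gamma_{jl}w_l$ we get $r_j=Mu_j$. Since $f_j$ lies in the range of $E$, we also have $y_j=Vr_j/M^2$.

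By (4), $|\langle r_j,x\rangle|\le1/2$ for all binary $x$ with at most $K$ ones. In particular $\|r_j\|_\infty\le1/2$, so $\|y_j\|\le nB/(2M^2)$.

We create slack in (1) by discarding columns. For each nonconstant $r_j$, join the index of a largest entry to the index of a smallest entry. The resulting graph has $n$ vertices and at most $n$ edges. By Turán's theorem it has an independent set $S$ with $|S|\ge n/3$.

Fix a nonconstant $r_j$. By symmetry, suppose that the chosen index $i$ of its largest entry is outside $S$. If $x$ has $K-1$ ones, all in $S$, then
$$\frac K{K-1}\langle r_j,x\rangle\le\langle r_j,x+e_i\rangle\le\frac12 .$$
Hence $\omega_{K-1}(r_j|_S)\le1-1/(2K)$. This also holds when $r_j$ is constant.

The vectors $w_j|_S$ span $\mathbb R^S$. Lemma 3.1 and Theorem 3.2, applied to the columns in $S$, give
$$\frac{M^2}{2KnB}\le\varepsilon^\star(V_S,K-1)\le3B\exp\Big(-\frac{\min\{K^2,n\}}{192\,d}\Big).$$
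The claim follows from $6K\le n$. ∎

### B.4 Proof of Theorem 3.4

We verify (1) in each case.

**(a)** Split the indices into $d$ groups of size at most $\lceil n/d\rceil$. Give member $s=0,1,\ldots$ of group $g$ the column $3^{-s}e_g$, so that $B=1$. Let the $w$'s be the unit vectors in order of increasing $s$, with $y=3^se_g$. After the earlier members are cancelled, $\omega_K(r)\le\|r\|_1<1/2$. Also $\|y\|\le3^{n/d}$. So (1) holds with $\varepsilon=\frac143^{-n/d}$.

**(b)** Choose $n$ distinct polynomials of degree less than $p$ over $\mathbb F_q$. Let $A\in\{0,1\}^{q^2\times n}$ have the indicators of their graphs as columns. Each column has $q$ ones, and two columns share fewer than $p$ ones. Thus
$$\rho_i=e_i-A^\top Ae_i/q$$
has entries in $[-p/q,0]$, and $\omega_K(\rho_i)\le1/4$.

If $d\ge q^2$, let $V$ be $A$ padded with zero rows. Take $w_i=e_i$ and $y_i=v_i/q$. Then $r_i=\rho_i$ and $\|y_i\|=1/B$, so (1) holds with $\varepsilon=B/4$.

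If $d<q^2$, label the rows of $A$ as $A_{g,s}$ with $1\le g\le d$ and $0\le s<\lceil q^2/d\rceil$, padding with zero rows. Let row $g$ of $V$ be $\sum_sq^{-s}A_{g,s}$. Then $B\le q$.

First list $w=A_{g,s}$ in order of increasing $s$, with $y=q^se_g$ and $r=-\sum_{s'>s}q^{s-s'}A_{g,s'}$. Here $\omega_K(r)\le K/(q-1)<1/2$ and $\|y\|\le q^{q^2/d}$. Then list $w=e_i$ for each $i$, with $y=0$ and $r=\rho_i$. Condition (1) holds with
$$\varepsilon=\tfrac14q^{-q^2/d}\ge\tfrac B4q^{-2q^2/d}.\qquad∎$$

### B.5 Proof of Proposition 4.1

Call the objective $F$. Suppose $z\ne x$ and $F(z)\le F(x)$. Since $F(x)\le(K+1)/64$, we have $\|z\|^2\le K+1$. So $h=z-x$ is $(2K+1)$-sparse, and $\|Vh\|\ge\|h\|/2\ge1/2$. Integrality of $h$ gives $\|z\|^2-\|x\|^2\ge-\|h\|^2$. Hence
$$F(z)-F(x)\ge\|Vh\|^2-\tfrac14\|Vh\|-\tfrac1{64}\|h\|^2\ge\big(\tfrac18-\tfrac1{64}\big)\|h\|^2>0,$$
a contradiction. ∎

### B.6 Proof of Theorem 4.2

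Note that $\ln(n/K^2)=\Theta(\ln n)=\Theta(\ln K)$. Below, $\kappa\in(0,1)$ is a small constant depending on $\alpha$ and $\eta$.

**Part (a).** Put $\tau=\sqrt{(2+\eta)\ln(n/K^2)/d}$. Then
$$2K\tau\le\sqrt{\frac{1+\eta/2}{1+\eta}}\le1-\frac\eta8 .$$
Fix $i$, condition on $v_i$, and let $u=v_i/\|v_i\|$. For $l\ne i$ write $v_l=g_lu+p_l$ with $p_l\perp u$. All the $g_l$ and $p_l$ are independent Gaussians. Set
$$s_l=\operatorname{sign}(g_l)(|g_l|-\tau)_+,\qquad y=u-\sum_{l\ne i}s_lp_l .$$
The following estimates hold together with probability $1-o(1/n)$.

1. Every $|g_l|$ is at most $\sqrt{6\ln n/d}=O(\tau)$.
2. At most $K^{2-\kappa}$ of the $s_l$ are nonzero. This follows from Chernoff's bound, since their expected number is at most $2K^2(K^2/n)^{\eta/2}$. Hence $\|s\|=O(K^{1-\kappa/2}\tau)=o(1)$.
3. The norm $\|v_i\|$ and all the norms $\|p_l\|$ are $1+o(1)$.
4. The sum $\sum_ms_mp_m$ and each sum $P_l=\sum_{m\ne l}s_mp_m$ have norm at most $2\|s\|$.
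5. Every $|\langle p_l,P_l\rangle|$ is at most $2\|s\|\sqrt{6\ln n/d}=o(\tau)$. This uses item 4 and the independence of $p_l$ and $P_l$.

Consequently $\|y\|=1+o(1)$ and $\langle v_i,y\rangle=\|v_i\|$. For $l\ne i$,
$$|\langle v_l,y\rangle|=\big|g_l-s_l\|p_l\|^2-\langle p_l,P_l\rangle\big|\le(1+o(1))\tau .$$
Take $w_i=e_i$, $y_i=y/\|v_i\|$ and $r_i=e_i-V^\top y_i$. Then $\omega_K(r_i)\le2K\|r_i\|_\infty\le1-\eta/8+o(1)$. After a union bound over $i$, condition (1) holds with $\varepsilon=\eta/20$.

**Part (b), upper bound on $\varepsilon^\star$.** Fix $\zeta\in(0,1)$ and put $R=K^{(1-\zeta)n/d}$. We show that with probability tending to one,
$$\omega_K(w-V^\top y)\ge1\quad\text{for all nonconstant }w\in\mathbb Z^n\text{ and all }\|y\|\le R.\tag{6}$$
To see that this suffices, take the first nonconstant $w_j$ in Lemma 3.1. Adding a constant vector does not change $\omega_K$, so $\omega_K(w_j-V^\top y_j)=\omega_K(r_j)<1$. Then (6) gives $\|y_j\|>R$, and (1) gives $\varepsilon<1/(2R)$.

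Put $h=\sqrt{(2-\eta)\ln(n/K^2)}$, so that $(2Kh)^2=(1-\eta/2)d^\star$. By (F3), with probability tending to one,
$$B\sqrt d\le\sqrt d+2\sqrt{\ln n}\le(2K-1)h\le n.\tag{7}$$
Suppose $r=w-V^\top y$ violates (6). Then $y\ne0$, because $\omega_K(w)\ge\max_iw_i-\min_iw_i\ge1$. By (2), $\Delta<1/K$, and fewer than $2K$ entries of $r$ lie outside $[\tau^-,\tau^+]$. Let $\sigma=\|y\|/\sqrt d$.

*Case $\sigma\le1$.* We first show that the following event has probability tending to one: for every unit vector $u$ and every interval $J\subset[-h-1,h+1]$ of length $1/4$, at least $2K$ of the numbers $\sqrt d\langle v_i,u\rangle$ lie in $J$.

By (7), it suffices to check $u$ in a $1/(16n)$-net of the sphere and the intervals $[m/16,(m+1)/16]\subset[-h-1,h+1]$ with $m\in\mathbb Z$. There are $\exp(O(K^2\ln^2K))$ such pairs. For each pair the count is binomial with mean at least
$$\frac{n\,e^{-(h+1)^2/2}}{16\sqrt{2\pi}}\ge K^{2+\kappa}.$$
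So it is below $2K$ with probability at most $\exp(-K^{2+\kappa}/8)$, and a union bound applies.

Now write $r_i=w_i+\sigma z_i$, where $z_i=-\sqrt d\langle v_i,y\rangle/\|y\|$. Fewer than $2K$ of the $z_i$ lie outside
$$\mathcal U=\big([\tau^-,\tau^+]+\mathbb Z\big)/\sigma .$$
The gaps of $\mathcal U$ have length $(1-\Delta)/\sigma>1/2$. A gap meeting $[-h,h]$ would contain an interval $J$ as above, which is impossible. So $[-h,h]$ lies in one component of $\mathcal U$. After adding an integer constant to $w$, we have $\tau^+\ge h\sigma$ and $\tau^-\le-h\sigma$.

Since $w$ is nonconstant, we may assume that some $w_i\ge1$, negating $(w,y)$ if needed. Then $r_i\ge1-B\sqrt d\,\sigma$. By (7),
$$\omega_K(r)\ge r_i+(K-1)\tau^+-K\tau^-\ge1+\sigma\big((2K-1)h-B\sqrt d\big)\ge1,$$
a contradiction.

*Case $\sigma>1$.* Take a $1/(Kn)$-net of $\{\sqrt d\le\|y\|\le R\}$, and let $y'$ be the net point nearest to $y$. By (7), each $\langle v_i,y'\rangle$ is within $1/K$ of $\langle v_i,y\rangle$. So, modulo $1$, at least $n-2K$ of the numbers $\langle v_i,y'\rangle$ lie in a common arc $[m/K,(m+4)/K]$ with $m\in\{0,\dots,K-1\}$.

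For a fixed net point and arc, (F2) shows that each number lands in the arc with probability at most $8/K$, independently. This case therefore has probability at most
$$(3RKn)^d\cdot K\cdot n^{2K}(8/K)^{n-2K}=K^{-\zeta n+o(n)} .$$
This proves (6).

**Part (b), lower bound on $\varepsilon^\star$.** Now put $R=K^{(1+\zeta)n/d}$. We use the transference theorem of Banaszczyk (1996) in the following form. There is an absolute constant $C_0$ such that, if $\Lambda\subset\mathbb R^N$ is a full-rank lattice and every nonzero vector of its dual has $\ell_1$ norm greater than $Q=C_0N(1+\ln N)$, then $\Lambda\cap[-1,1]^N$ spans $\mathbb R^N$.

Take $N=n+d$ and
$$\Lambda=\big\{\big(4K(w-V^\top y),\ y/R\big):w\in\mathbb Z^n,\ y\in\mathbb Z^d\big\}.$$
Its dual is
$$\big\{\big(k/(4K),\ R(Vk+m)\big):k\in\mathbb Z^n,\ m\in\mathbb Z^d\big\}.$$
For large $K$ we have $R>Q$. A nonzero dual vector of $\ell_1$ norm at most $Q$ must then have $0<\|k\|_1\le4KQ$. The number of such $k$ is at most
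$$\big(2e(1+4KQ/n)\big)^n=K^{n+o(n)}.$$
For each such $k$, the coordinates of $Vk$ are independent Gaussians of variance at least $1/d$. By (F2), they are all within $Q/R$ of $\mathbb Z$ with probability at most
$$\big(2Q(1+\sqrt d)/R\big)^d=K^{-(1+\zeta)n+o(n)}.$$
So with probability tending to one there is no short dual vector, and $\Lambda\cap[-1,1]^N$ spans $\mathbb R^N$.

The corresponding vectors $w$ span $\mathbb R^n$. Each satisfies $\omega_K(w-V^\top y)\le1/2$ with $\|y\|\le R\sqrt d$. Lemma 3.1 gives $\varepsilon^\star\ge1/(4R\sqrt d)$. Since $4\sqrt d=K^{o(n/d)}$ and $\zeta$ is arbitrary, part (b) follows. ∎

### B.7 Proof of Theorem 4.3

Assume $m_0<n$, since otherwise there is nothing to prove.

**Step 1 (a good event).** For large $C$ we have $m_0\ge16d$. By (F3), except with probability $2ne^{-d/2}$,
$$B\le2\qquad\text{and}\qquad\sigma_{\min}(V_j)^2\ge\frac j{4d}\quad\text{for all }j\ge m_0 .$$
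Let $\ell=1/(60\sqrt d)$, and take an $(\ell/4)$-net of $\mathcal Y=\{y:1/16\le\|y\|\le1/M_{\min}\}$. For a net point $y$, (F2) shows that $\langle v_i,y\rangle$ is within $\ell$ of $\mathbb Z$ with probability at most $1/4$. By Hoeffding's inequality, this happens for more than half of the indices $i\le m_0$ with probability at most $e^{-m_0/8}$.

For large $C$, (F1) bounds the total failure probability over the net by $e^{-d/2}$. Outside these events, every $y\in\mathcal Y$ satisfies
$$\operatorname{dist}(V_{m_0}^\top y,\mathbb Z^{m_0})^2\ge m_0\ell^2/8\ge1 .$$
It follows that for all $j\ge m_0$, nonzero $w\in\mathbb Z^j$, $y\in\mathbb R^d$ and $M\ge M_{\min}$,
$$\|w-V_j^\top y\|^2+M^2\|y\|^2\ge3/4 .\tag{8}$$
Indeed, the case $y\in\mathcal Y$ was just treated. If $\|y\|>1/M_{\min}$, the second term suffices. If $\|y\|<1/16$, a nonzero entry of $w$ contributes at least $(7/8)^2$.

**Step 2 (LLL makes no late swap).** Let $b_i=(v_i;Me_i)$, and let $\Lambda_j$ be the lattice generated by $b_1,\dots,b_j$. Consider the moment when the LLL counter first reaches $j+1$, where $j\ge m_0$. The first $j$ current vectors form a basis of $\Lambda_j$. Let $b^*$ be its last Gram–Schmidt vector.

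The vector $b^*/\|b^*\|^2=(y;u)$, with $u\in\mathbb R^j$, is a nonzero dual vector of $\Lambda_j$. So $w=V_j^\top y+Mu$ is a nonzero integer vector, and (8) gives $\frac34\|b^*\|^2\le M^2$. The next Gram–Schmidt vector has norm at least $M$, because of its coordinate $d+j+1$. Hence the Lovász condition holds and the counter advances.

No swap therefore occurs after the counter first passes $m_0$. For every $j\ge m_0$, the first $j$ vectors of the reduced basis generate $\Lambda_j$.

**Step 3 (Babai's algorithm rounds to zero).** Let $j>\max\{m_0,16d\|t\|\}$, and assume that the coefficients of index greater than $j$ are zero. By Step 2, the number rounded at index $j$ is the coefficient of $b_j$ in the projection of $(t;0)$ onto the span of $b_1,\dots,b_j$. Its absolute value is
$$\big|v_j^\top(V_jV_j^\top+M^2I)^{-1}t\big|\le2\cdot\frac{4d}j\,\|t\|<\frac12 .$$
By downward induction, all these coefficients vanish. The returned lattice point thus lies in $\Lambda_m$ with $m=\min\{n,\lfloor\max\{m_0,16d\|t\|\}\rfloor\}$. Clipping leaves zero entries unchanged. ∎
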